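\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip With Symmetric Drone Mobility:\\ The Limits of High Probability Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cellular gossip network of Srivastava and Ulukus, in which a drone moves among $f$ cells according to a continuous-time Markov chain (CTMC) and delivers updates to $n$ gossiping nodes. Their two-sided high probability ($\Theta_p$) law for the version age is restricted to fully-connected mobility. We show how far such a law extends. We call the mobility symmetric if the symmetries of the CTMC act transitively on the cells; reversibility is not required. For every irreducible symmetric mobility and all rates, the stationary version age $X$ satisfies $\PP[X<x]\le 1/p+19\sqrt{x/\mu}$ for all integers $x\ge1$. Here, $\mu$ is an explicit quantity within universal constant factors of $\EE[X]$, and $p$ is the least prime factor of $f$. If the drone chooses uniformly among its outgoing links, then $1/p$ improves to $1/f$. Thus, $X=\Theta_p(\mu)$ for the uniform walk on any connected vertex-transitive graph or digraph, whenever $f,\mu\to\infty$. Examples show that neither the square root nor the term $1/p$ can be improved. When a symmetric mobility splits the version age between separated scales, the limiting probability below each gap is zero or the reciprocal of an integer. Without symmetry, no such restriction holds: for uniform walks on planar cubic graphs, $\ln(1+X)/\ln f$ can converge to any prescribed distribution on $[1,2]$.
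\end{abstract}

\section{Introduction}\label{sec:intro}

A drone that tours isolated clusters of ground devices can keep them informed without fixed infrastructure. It serves each cluster only occasionally, and local gossip spreads what it delivers. One would like to describe the staleness of such a network by a single scale. The mean need not provide this description. It can be dominated by long absences of the drone, even though the nodes are far fresher for a constant fraction of the time. A two-sided high probability law rules out this behavior.

Staleness is commonly measured by the age of information \cite{kaul} or, in gossip networks, by the version age \cite{yates}. Clusters served by static cluster heads were analyzed in \cite{buyukates}. The distribution of the age in a static network was related to first passage percolation in \cite{maranzatto}, and we use the same backward-in-time viewpoint. For an agent that moves on a graph as a Markov chain, \cite{tripathi} expresses the mean age through the fundamental matrix of the chain.

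The closest work is that of Srivastava and Ulukus \cite{source}, who introduced the model studied here. For general mobility, they find the mean time between two services of a cell. They obtain a two-sided law for the version age only when the drone jumps to every other cell at the same rate. In that case they find a dual bottleneck between the speed $\lambda_m$ and the dissemination rate $\lambda_d$. They argue from the variance of the inter-service time that a law covering all mobility patterns is not feasible. This leaves open which patterns have such a law.

The difficult half of a two-sided law is the lower bound, which concerns the lower tail of a stationary hitting time. Aldous \cite{aldous} characterized when this time is asymptotically exponential on undirected vertex-transitive graphs. Aldous and Brown \cite{aldousbrown} bounded the error of the exponential approximation by the ratio of the relaxation time to the mean hitting time. Berestycki, Hermon and Teyssier \cite{bht} recently refined this bound. These results assume reversibility, and the approximation error does not vanish on graphs such as the ring. In another direction, \cite{barnesfeige,bps} bound the time that a walk needs to visit a given number of vertices. By \cite{bps}, this time is at most quadratic on connected regular digraphs. Such bounds are absolute, and do not adapt to the mean hitting time of the given graph.

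In this work, we prove a lower bound on the version age for every symmetric mobility, reversible or not, and we construct examples that mark its limits. In Section~\ref{sec:general}, we reduce the version age to the motion of the drone. The relevant scale is
\begin{align}\label{eq:mu}
\mu=\lambda_e\Big[\frac{H}{\lambda_m}+\frac{f}{\lambda_d}+\frac1\lambda\ln\Big(1+\frac{\lambda n}{\lambda_d}\Big)+\frac1{\lambda_s}\Big],
\end{align}
where $H$ is the mean number of jumps needed to reach a cell from a stationary start. In Section~\ref{sec:symmetric}, we prove the square-root lower tail (Theorem~\ref{thm:main}). We also show that the expected number of cells visited by a uniform symmetric walk grows at least diffusively from \emph{every} time $t\ge1$ onward, until it is a constant fraction of all cells (Theorem~\ref{thm:growth}). The constants do not depend on the graph or on its degree. To our knowledge, both bounds are new. In Section~\ref{sec:unstable}, we determine how a symmetric mobility can fail to have a scaling law (Theorem~\ref{thm:plateau}), and give the matching examples (Theorem~\ref{thm:examples}). One consequence is arithmetic. With unit rates, $f\to\infty$ and $\ln n=O(f)$, all symmetric mobility patterns on $f$ cells have a scaling law if and only if the least prime factor of $f$ tends to infinity.

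\section{System Model and the Version Age Metric}\label{sec:model}

We use the model of \cite{source}. The $n$ nodes are divided among a set $V$ of $f\ge2$ cells, with $m=n/f$ nodes in each. The source generates versions at rate $\lambda_e$ and sends its current version to the drone at rate $\lambda_s$. At rate $\lambda_d$, the drone sends its version to a uniformly chosen node of its current cell. At rate $\lambda$, each node pushes its version to a uniformly chosen other node of its cell, if there is one. Receivers keep the newer version. The drone leaves its cell at rate $\lambda_m$, and chooses the next cell by an irreducible stochastic matrix $P$ with zero diagonal. All clocks are independent Poisson processes. All rates are positive, and the rates, $f$ and $P$ may depend on $n$.

We observe the network in steady state at time $0$. Fix a cell $o$ and a node $i$ in it. The version age $X$ is the number of versions by which node $i$ lags the source. We write $N_0([t_1,t_2])$ for the number of versions generated in $[t_1,t_2]$.

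The mobility is \emph{symmetric} if a group $\mathcal{G}$ acts transitively on $V$ with $P(\sigma y,\sigma z)=P(y,z)$ for all $\sigma\in\mathcal{G}$. In this case all column sums of $P$ are equal, so the stationary distribution is uniform. Let $P_{\max}$ and $P_{\min}$ be the largest and smallest positive entries of $P$, and let $w=P_{\max}/P_{\min}$. Symmetric mobility with $w=1$ is the uniform walk on a connected vertex-transitive graph or digraph. This includes fully-connected mobility, and one-way or two-way rings and tori.

We write $X=\Theta_p(g)$ if, for every $\delta>0$, there is a $C$ with $\PP[g/C\le X\le Cg]\ge1-\delta$ for all large $n$. A sequence of networks has a \emph{scaling law} if this holds for some positive deterministic $g=g(n)$. It has a \emph{plateau of height $\theta$} if there are positive integers $x=x(n)$ and $x'=x'(n)$ with
\begin{align}
x'/x\to\infty,\quad \PP[X<x]\to\theta,\quad \PP[X<x']\to\theta .
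\end{align}
A plateau with $0<\theta<1$ excludes a scaling law, since such a law would force both $g=O(x)$ and $x'=O(g)$.

\section{General Drone Mobility}\label{sec:general}

In this section, we only assume that the stationary distribution is uniform. Let $Z_t$ be the drone chain run at unit speed, with generator $P-I$. Let $T$ be its hitting time of $o$ from a stationary start, and define
\begin{align}
F(t)&=\PP[T\le t],\qquad H=\EE[T],\qquad \rho=\lambda n/\lambda_d,\\
L&=\frac1{\lambda_s}+\frac f{\lambda_d}+\frac{\ln(1+\rho)}{\lambda}.\label{eq:L}
\end{align}
Then, $\mu=\lambda_e(H/\lambda_m+L)$. The following lemma shows that the delays collected in $L$ cannot cause instability.

\begin{lemma}\label{lem:reduction}
There is a random time $D$, independent of $N_0$, such that $X=N_0([-D,0])$ and, for all $t\ge0$ and $s>0$,
\begin{align}
\PP[D\le t]&\le\min\{F(\lambda_mt),\,3t/L\},\label{eq:Dlow}\\
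\PP[D\le t+s]&\ge F(\lambda_mt)-6L/s.\label{eq:Dup}
\end{align}
Moreover, $\mu/7\le\EE[X]\le6\mu$.
\end{lemma}

\begin{Proof}
Let $-D$ be the time of the latest source-to-drone transmission from which a time-ordered chain of transmissions reaches node $i$ by time $0$. Then, $X=N_0([-D,0])$, and $D$ is independent of $N_0$.

Let $S(v)$ consist of $i$ and the nodes from which a time-ordered chain of pushes reaches $i$ within $[-v,0]$. As $v$ grows, $|S(v)|$ moves from $j<m$ to $j+1$ at rate $\lambda j(m-j)/(m-1)\le\lambda j$. Hence, $\EE|S(v)|\le e^{\lambda v}$.

If $D\le t$, then the drone is in $o$ at some time in $[-t,0]$. By stationarity, this has probability $F(\lambda_mt)$. The interval must also contain a source-to-drone transmission, a drone transmission in $o$, and a drone transmission at some time $-v$ to a node of $S(v)$. Each node hears from the drone at mean rate $\lambda_d/n$. Thus, the expected numbers of these three kinds of transmissions are at most
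\begin{align}
\lambda_st,\qquad \frac{\lambda_dt}f,\qquad \frac{e^{\lambda t}-1}{\rho}.
\end{align}
By convexity, the last is at most $\lambda t/\ln(1+\rho)$ whenever $\lambda t\le\ln(1+\rho)$. Therefore, $\PP[D\le t]$ is at most $t$ divided by the largest term in \eqref{eq:L}. This proves \eqref{eq:Dlow}.

For the other direction, let $r=\min\{m,\lceil\rho\rceil\}$, and let $W$ be the first $v$ with $|S(v)|=r$. Then,
\begin{align}
\EE[W]&\le\frac1\lambda\sum_{j=1}^{r-1}\Big(\frac1j+\frac1{m-j}\Big)\nonumber\\
&\le\frac{2\ln(2r-1)}{\lambda}\le\frac{4\ln(1+\rho)}{\lambda}.
\end{align}
Given the gossip clocks, the drone transmissions to $S(W)$ form a stationary point process. Hence, the time from $-W$ back to the previous one has the law of the forward waiting time. That time is $T/\lambda_m+\tau$, where $\tau$ is the wait of a drone that starts in $o$. By \cite[Lemma~2]{source}, a drone that starts in a cell of stationary probability $\pi_o$, and transmits there at rate $b$, first does so after a mean time $1/(\pi_ob)$. Here, $b=r\lambda_d/m$, so
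\begin{align}
\EE[\tau]=\frac{n}{r\lambda_d}\le\frac f{\lambda_d}+\frac{\min\{\rho,1\}}\lambda\le\frac f{\lambda_d}+\frac{2\ln(1+\rho)}\lambda .
\end{align}
The transmitted packet left the source an exponential time of mean $1/\lambda_s$ earlier. Thus, $D$ is stochastically at most $T/\lambda_m+Y$, with $Y\ge0$ and $\EE[Y]\le6L$. Markov's inequality gives \eqref{eq:Dup}, and $\EE[X]=\lambda_e\EE[D]\le6\mu$. Finally, \eqref{eq:Dlow} gives $\EE[D]\ge\max\{H/\lambda_m,L/6\}$, so $\EE[X]\ge\mu/7$.
\end{Proof}

For an integer $x\ge1$, let $-U_x$ be the time of the $x$th most recent source update. Then, $U_x$ is independent of $D$, and
\begin{align}\label{eq:Ux}
\PP[X<x]=\PP[D\le U_x],\qquad \EE[U_x]=x/\lambda_e .
\end{align}
It remains to bound $F(t)$ for $t$ much smaller than $H$.

\section{Symmetric Drone Mobility}\label{sec:symmetric}

In this section, the mobility is symmetric. Then, $F$ does not depend on $o$, and $fF(t)$ is the expected number of distinct cells visited by $Z$ in $[0,t]$, from any start. In particular,
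\begin{align}\label{eq:trivial}
F(t)\le(1+t)/f .
\end{align}

Consider a partition of $V$ into at least two parts that are permuted by $\mathcal{G}$. We call the parts \emph{districts}. The partition into single cells is one example. By transitivity, the districts have equal size, and $Z$ leaves its district at the same rate from every cell. Let $q$ be the least such exit rate over all these partitions. Among the partitions that attain $q$, fix one with the largest number $k$ of districts. Then, $k\ge2$ divides $f$, and irreducibility gives $q\ge P_{\min}$.

We need an expansion property of vertex-transitive digraphs. It is due to Hamidoune \cite{hamidoune}; see also Olson \cite{olson} for product sets in groups. We include the standard proof for completeness.

\begin{lemma}\label{lem:expansion}
Consider a strongly connected vertex-transitive digraph on $V$ with a loop at every vertex and out-degree $d$, counting the loop. For every nonempty $S\subseteq V$, the set $N(S)$ of its out-neighbors satisfies $|N(S)|\ge\min\{f,|S|+d/2\}$. The same holds for in-neighbors.
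\end{lemma}

\begin{Proof}
Call a nonempty set $S$ admissible if $N(S)\ne V$. We may assume that one exists. Let $\kappa$ be the minimum of $\partial S=|N(S)|-|S|$ over admissible sets. If $S$ is admissible, then $V\setminus N(S)$ is admissible in the reversed digraph, with boundary at most $\partial S$. Thus, both orientations have the same $\kappa$, as well as the same $d$. Choose an orientation and a minimizer $S$ with $|S|$ least. Then, $|S|\le|V\setminus N(S)|$, that is, $2|S|+\kappa\le f$.

Suppose that an image $S'\ne S$ of $S$ under an automorphism meets $S$. Then, $\partial(S\cap S')>\kappa$ by the choice of $S$. Since $\partial$ is submodular, $\partial(S\cup S')<\kappa$. Hence, $|N(S\cup S')|<2|S|+\kappa\le f$, so $S\cup S'$ is admissible. This contradicts the definition of $\kappa$. Therefore, the images of $S$ partition $V$.

By transitivity and connectivity, every vertex sends the same number $c\ge1$ of arcs out of its part, and receives $c$ arcs from outside its part. The $c|S|$ arcs leaving $S$ end in $\kappa$ vertices, so $|S|\le\kappa$. Thus, $d\le|N(S)|=|S|+\kappa\le2\kappa$.
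\end{Proof}

Next, we pass to Laplace transforms. For $\beta>0$, let $G_\beta=((1+\beta)I-P)^{-1}$. Its $(y,z)$ entry is the expected time that $Z$, started at $y$, spends in $z$ before an independent exponential time of rate $\beta$. Its diagonal entries have a common value $g_\beta$. Let $T_z$ be the hitting time of $z$, and let $h_\beta(y,z)=\EE_y[e^{-\beta T_z}]$. The strong Markov property gives $G_\beta(y,z)=h_\beta(y,z)g_\beta$. The columns of $G_\beta$ sum to $1/\beta$, so
\begin{align}\label{eq:psi}
\psi(\beta):=\EE[e^{-\beta T}]=\frac1f\sum_yh_\beta(y,o)=\frac1{f\beta g_\beta}.
\end{align}
Before the exponential time, $Z$ makes $1/\beta$ jumps on average. Each lands in $o$ with probability at most $P_{\max}$, and each stay has mean length $1/(1+\beta)$. Hence,
\begin{align}\label{eq:g}
\frac1{1+\beta}\le g_\beta\le1+\frac{P_{\max}}\beta,\quad\text{so}\quad g_\beta\le\frac{3w}2\ \text{ if }\beta\ge2q .
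\end{align}

The next lemma is the main step. A run of length $1/\beta$ produces many cells from which $o$ is very likely to be reached within the longer time $1/\alpha$. Lemma~\ref{lem:expansion} then shows that chaining these returns reaches proportionally more cells. The first part is a discounted form of Foster's identity for hitting times; compare \cite{tetali}.

\begin{lemma}\label{lem:core}
For all $0<\alpha\le\beta\le2q$,
\begin{align}\label{eq:core}
\beta\psi(\beta)^2\le30\,\frac{\alpha\psi(\alpha)^2}{1-\psi(\alpha)}.
\end{align}
In particular, $\beta\psi(\beta)^2\le30/H$ for all $0<\beta\le2q$.
\end{lemma}

\begin{Proof}
The second claim follows from the first as $\alpha\to0$. Let
\begin{align}
\gamma=\frac{4g_\beta}{g_\alpha}=\frac{4\alpha\psi(\alpha)}{\beta\psi(\beta)}.
\end{align}
Since $256/9<30$, it suffices to show that
\begin{align}\label{eq:goal}
\frac{\psi(\alpha)}{1-\psi(\alpha)}\ge\frac{9\psi(\beta)}{64\gamma}.
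\end{align}
If $\gamma\ge1/2$, this follows from $\psi(\alpha)\ge\psi(\beta)$. We therefore assume that $\gamma<1/2$.

Let $u(y,z)=1-h_\alpha(y,z)$. The strong Markov property gives $h_\alpha(y,z)\ge h_\alpha(y,y')h_\alpha(y',z)$, and hence
\begin{align}\label{eq:triangle}
u(y,z)\le u(y,y')+u(y',z).
\end{align}
Form a digraph on $V$ with an arc from $y$ to $z$ whenever $u(y,z)\le\gamma$. It is invariant under $\mathcal{G}$ and has all loops. Let $A_j$ be the set of cells that reach $o$ along at most $j$ arcs.

First, we show that $A_1$ is large. Start $Z$ at $o$, and let $\zeta$ be an independent exponential time of rate $\beta$. Then,
\begin{align}\label{eq:atoms}
\PP_o[Z_\zeta=y]=\beta G_\beta(o,y)\le\beta g_\beta=\frac1{f\psi(\beta)}.
\end{align}
The resolvent identity $G_\alpha-G_\beta=(\beta-\alpha)G_\beta G_\alpha$ implies $\beta(G_\beta G_\alpha)(o,o)\ge g_\alpha-g_\beta$. Therefore,
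\begin{align}
\EE_o[u(Z_\zeta,o)]=1-\frac{\beta(G_\beta G_\alpha)(o,o)}{g_\alpha}\le\frac{g_\beta}{g_\alpha}=\frac\gamma4 .
\end{align}
Since $u(y,o)>\gamma$ outside $A_1$, Markov's inequality and \eqref{eq:atoms} give
\begin{align}\label{eq:A1}
\PP_o[Z_\zeta\notin A_1]<\tfrac14,\qquad |A_1|\ge\tfrac34f\psi(\beta).
\end{align}

Next, we show that the digraph is strongly connected. All its in-degrees and out-degrees are equal, so its weak components are strongly connected. Suppose that there are at least two. They form a partition into districts, with some exit rate $q'\ge q\ge\beta/2$. The component $B$ of $o$ contains $A_1$. The chain leaves $B$ at rate $q'$, and enters it at rate at most $q'$ from any outside cell. Thus, $\varphi(t)=\PP_o[Z_t\notin B]$ satisfies $\varphi(0)=0$ and $\varphi'\ge q'(1-2\varphi)$. Integrating against $e^{-\beta t}$ yields
\begin{align}
\PP_o[Z_\zeta\notin B]\ge\frac{q'}{\beta+2q'}\ge\frac14,
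\end{align}
which contradicts \eqref{eq:A1}.

Finally, Lemma~\ref{lem:expansion} with $d=|A_1|$ gives $|A_j|\ge\min\{f,(j+1)|A_1|/2\}$ for all $j\ge1$. By \eqref{eq:triangle}, $u(y,o)\le j\gamma$ on $A_j$. Let $a=|A_1|/(2\gamma f)$, so that
\begin{align}\label{eq:a}
\frac{3\psi(\beta)}{8\gamma}\le a\le\frac1{2\gamma}.
\end{align}
For $s\ge\gamma$, taking $j=\lfloor s/\gamma\rfloor$ shows that the fraction of cells $y$ with $u(y,o)\le s$ is at least $\min\{1,as\}$. Since $\psi(\alpha)$ is the average of $1-u(y,o)$,
\begin{align}
\psi(\alpha)\ge\int_\gamma^1\min\{1,as\}\,ds .
\end{align}
If $a\le1$, the integral equals $a(1-\gamma^2)/2\ge3a/8$. If $a>1$, it equals $1-\frac1{2a}-\frac{a\gamma^2}2\ge1-\frac5{8a}$. In both cases, $\psi(\alpha)/(1-\psi(\alpha))\ge3a/8$. Together with \eqref{eq:a}, this proves \eqref{eq:goal}.
\end{Proof}

We now return to the time domain. There are two regimes, depending on whether the drone has had time to leave its district.

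\begin{lemma}\label{lem:tail}
Let $t_0=1/(4q)$. Then,
\begin{align}
F(t)&\le13\sqrt{t/H}, && t\ge t_0,\label{eq:tailA}\\
F(t)&\le1/k+13\sqrt{t/H}, && t\ge0,\label{eq:tailB}\\
F(t)&\le1/f+13w\sqrt{t/H}, && t\ge0.\label{eq:tailC}
\end{align}
\end{lemma}

\begin{Proof}
\textbf{Regime 1}: $t\ge t_0$. Let $\beta=1/(2t)\le2q$. By Lemma~\ref{lem:core}, $F(t)\le e^{\beta t}\psi(\beta)\le\sqrt{60e\,t/H}$. Since $60e<169$, all three bounds hold in this regime.

\textbf{Regime 2}: $t<t_0$. The chain visits at most $f/k$ cells before it first changes district. It changes district by time $t$ with probability at most $qt$. If it does, it then visits at most $fF(t)$ cells on average in the remaining time. Hence,
\begin{align}
F(t)-\frac1k\le qtF(t_0)\le\frac{13t}{4t_0}\sqrt{\frac{t_0}H}\le13\sqrt{\frac tH},
\end{align}
which is \eqref{eq:tailB}. Next, take $\beta=2q=1/(2t_0)$. By \eqref{eq:psi}, \eqref{eq:g} and Lemma~\ref{lem:core},
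\begin{align}
\frac{t_0}{f^2}=\frac{g_\beta^2}2\,\beta\psi(\beta)^2\le\frac{34w^2}H .
\end{align}
Thus, $t/f\le\sqrt{tt_0}/f\le6w\sqrt{t/H}$, and \eqref{eq:trivial} gives \eqref{eq:tailC}.
\end{Proof}

Lemma~\ref{lem:core} also compares any two time scales.

\begin{theorem}\label{thm:growth}
For every symmetric mobility and all $1\le t\le t'$,
\begin{align}
F(t')\ge\min\Big\{\frac14,\ \frac1{130w}\sqrt{\frac{t'}t}\,F(t)\Big\}.
\end{align}
\end{theorem}

\begin{Proof}
Let $\beta=1/t$ and $\alpha=1/t'$. We claim that \eqref{eq:core} holds with $270w^2$ in place of $30$. If $\beta\le2q$, this follows from Lemma~\ref{lem:core}. Otherwise, let $\beta'=\max\{\alpha,2q\}\le\beta$. By \eqref{eq:g}, $g_\beta\ge1/2$ and $g_{\beta'}\le3w/2$. Hence, \eqref{eq:psi} gives $\beta\psi(\beta)^2\le9w^2\beta'\psi(\beta')^2$. Either $\beta'=\alpha$, or Lemma~\ref{lem:core} applies to $\alpha$ and $\beta'$. The claim follows.

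By stationarity and a union bound, $F(s)\le\lceil s/t'\rceil F(t')$ for $s>0$. Averaging over an exponential $s$ of mean $t'$ gives $\psi(\alpha)\le2F(t')$. Also, $F(t)\le e\psi(\beta)$. If $F(t')\le1/4$, then $\psi(\alpha)\le1/2$, and the claim yields
\begin{align}
F(t)^2/t\le2160e^2w^2F(t')^2/t'.
\end{align}
Since $2160e^2<130^2$, the proof is complete.
\end{Proof}

In summary, we have the following result for the version age.

\begin{theorem}\label{thm:main}
Consider any symmetric mobility and any rates. Let $\mu$ be as in \eqref{eq:mu}, and let $p$ be the least prime factor of $f$. Then, $\mu/7\le\EE[X]\le6\mu$, and for every integer $x\ge1$,
\begin{align}
\PP[X<x]&\le\frac1p+19\sqrt{\frac x\mu},\label{eq:mainp}\\
\PP[X<x]&\le\frac1f+19w\sqrt{\frac x\mu}.\label{eq:mainw}
\end{align}
Consequently, if $f\to\infty$ and $\mu\to\infty$, then $X=\Theta_p(\mu)$ whenever $w$ is bounded or $p\to\infty$.
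\end{theorem}

\begin{Proof}
Let $\Lambda=\mu/\lambda_e$, and let $(a,b)$ be either $(1/p,1)$ or $(1/f,w)$. Note that $k\ge p$. If $H/\lambda_m\ge\Lambda/2$, then \eqref{eq:Dlow} and Lemma~\ref{lem:tail} give
\begin{align}\label{eq:Dtail}
\PP[D\le t]\le a+19b\sqrt{t/\Lambda}.
\end{align}
Otherwise, $L\ge\Lambda/2$, and \eqref{eq:Dlow} gives $\PP[D\le t]\le\min\{1,6t/\Lambda\}\le\sqrt{6t/\Lambda}$. Thus, \eqref{eq:Dtail} always holds. Substituting $t=U_x$ and using \eqref{eq:Ux} and Jensen's inequality proves \eqref{eq:mainp} and \eqref{eq:mainw}. The choice $x=\lceil\epsilon\mu\rceil$ gives the lower half of the $\Theta_p$ statement. The bounds on the mean are in Lemma~\ref{lem:reduction}, and Markov's inequality gives the upper half.
\end{Proof}

\section{Limits of the Scaling Law}\label{sec:unstable}

In this section, we first describe the plateaus that a symmetric mobility can have. We then construct examples which show that the preceding results are sharp.

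\begin{theorem}\label{thm:plateau}
Consider a sequence of networks with symmetric mobility and arbitrary rates. Every positive plateau height is the reciprocal of an integer. If $0<\theta<\theta'$ are two plateau heights of the sequence, then $\theta'/\theta$ is an integer.
\end{theorem}

\begin{Proof}
Say that $F$ has a plateau of height $\theta$ if $F(t)\to\theta$ and $F(t')\to\theta$ for some positive times with $t'/t\to\infty$.

We first show that a plateau of $X$ of height $\theta>0$ is also one of $F$. Let $K=(x'/x)^{1/5}$ and $s=x/\lambda_e$. With probability tending to one, $U_x\le Ks$ and $U_{x'}\ge K^4s$. By \eqref{eq:Ux}, both $\PP[D\le Ks]$ and $\PP[D\le K^4s]$ tend to $\theta$. Then, \eqref{eq:Dlow} gives $L=O(Ks)$ and $F(\lambda_mKs)\ge\theta-o(1)$. Further, \eqref{eq:Dup} gives
\begin{align}
F(\lambda_mK^3s)\le\PP[D\le2K^3s]+\frac{6L}{K^3s}\le\theta+o(1),
\end{align}
as required.

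Next, let $B$ be the district of $o$ in the partition fixed in Section~\ref{sec:symmetric}. The \emph{confined chain} is $Z$ on $B$ with all jumps out of $B$ suppressed. It is symmetric under the stabilizer of $B$. It is also irreducible. Indeed, the possible jumps inside districts form a vertex-transitive digraph on $V$. Its components are strongly connected, and they form an invariant refinement with the same exit rate $q$. By the maximality of $k$, they are the districts. Let $F_B$ be the analog of $F$ for the confined chain. The two chains can be coupled until the first change of district, so
\begin{align}\label{eq:coupling}
|F(t)-F_B(t)/k|\le qt .
\end{align}

Suppose that $F$ has a plateau of height $\theta'\in(0,1)$, between $t$ and $t'$. Since $1-F(t')\le H/t'$, we have $t'=O(H)$. Replacing $t'$ by $\sqrt{tt'}$, we may assume that $t'=o(H)$. Then, \eqref{eq:tailA} forces $t'<t_0$ for large $n$, and so
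\begin{align}
\theta'-o(1)\le F(t_0)\le13/\sqrt{4qH}.
\end{align}
Hence, $q=O(1/H)$ and $qt'\to0$. By \eqref{eq:coupling}, $k$ is bounded, and we pass to a subsequence on which it is constant. Again by \eqref{eq:coupling}, $F_B$ has a plateau of height $k\theta'$. Any lower plateau of $F$ eventually lies before $t'$, so its height is also multiplied by $k$.

If $k\theta'<1$, then $B$ has at least two cells. After a change of time scale, which preserves plateaus, the confined chain is again a symmetric mobility, and we repeat the step. Heights are at most $1$ and are at least doubled in each step. Thus, after finitely many steps, $\theta'$ has become $1$, and $1/\theta'$ is a product of integers. At that point, a lower height $\theta$ has become $\theta/\theta'$. By what we have just shown, this is also the reciprocal of an integer.
\end{Proof}

\begin{theorem}\label{thm:examples}
Let all five rates equal $1$, and let $f\to\infty$ with $\ln n=O(f)$.
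\begin{enumerate}
\item For the uniform walk on the two-way ring, and $\epsilon>0$, the limit of $\PP[X<\epsilon\mu]$ exists. It is asymptotic to $\sqrt{4\epsilon/(3\pi)}$ as $\epsilon\to0$.
\item Fix integers $1=k_0<k_1<\dots<k_r$, each dividing the next. For $f$ divisible by $k_r$, there is a symmetric mobility with plateaus of heights $1/k_1,\dots,1/k_r$.
\item Fix a probability distribution $\nu$ on $[1,2]$. There is a sequence of planar cubic graphs, each with a cell $o$, such that $\ln(1+X)/\ln f$ converges in distribution to $\nu$ under the uniform walk.
\end{enumerate}
\end{theorem}

\begin{Proof}
In each case, the stationary distribution is uniform and $L=\Theta(f)$. Since $U_x/x\to1$ in probability, Lemma~\ref{lem:reduction} and \eqref{eq:Ux} give
\begin{align}\label{eq:transfer}
F((1-\delta)x)-o(1)&\le\PP[X<x]\nonumber\\
&\le F((1+\delta)x)+o(1)
\end{align}
for every fixed $\delta\in(0,1)$, whenever $x/f\to\infty$.

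\textbf{Example 1}: On the ring, $H=(f^2-1)/6$, so $\mu/H\to1$. Let $R$ be the length of the range of a standard Brownian motion on $[0,1]$, for which $\EE[R]=\sqrt{8/\pi}$. Since $F(t)$ is the expected fraction of cells visited, Donsker's theorem gives
\begin{align}
F(\epsilon H)\to\EE\big[\min\{1,R\sqrt{\epsilon/6}\}\big].
\end{align}
This limit is continuous in $\epsilon$, so by \eqref{eq:transfer} it is also the limit of $\PP[X<\epsilon\mu]$. Dominated convergence gives its behavior as $\epsilon\to0$.

\textbf{Example 2}: Take nested partitions of $V$, where level $j$ has $k_j$ equal districts. Let $\delta_r=1$, and let $\delta_j=f^{-(r-j+1)}$ for $0\le j<r$. At each jump, the drone selects level $j$ with probability proportional to $\delta_j$. It then moves to a uniformly chosen other cell of its level-$j$ district. This mobility is symmetric, and $\sum_j\delta_j\to1$.

Let $J$ be the largest level at which $Z_0$ shares a district with $o$, so that $\PP[J\ge j]=1/k_j$. Inside the level-$r$ district of $o$, the chain jumps to $o$ at rate $\Omega(1/f)$ and leaves at rate $O(f^{-2})$. Thus, $T=O_p(f)$ given $J=r$.

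Given $J=j<r$, reaching $o$ requires a jump of level at most $j$, so $T=\Omega_p(1/\delta_j)$. On the time scale $1/\delta_j$, jumps of level below $j$ have vanishing probability. Until such a jump, each level-$j$ jump lands in the level-$r$ district of $o$ with probability at least $1/(2k_r)$. After such a landing, $o$ is reached in time $O_p(f)$. Hence, $T=\Theta_p(f^{r-j+1})$ given $J=j$. By \eqref{eq:transfer}, for $1\le j\le r$,
\begin{align}
\PP[X<f^a]\to1/k_j\quad\text{if}\quad r-j+1<a<r-j+2 .
\end{align}

\textbf{Example 3}: Let $M\to\infty$ through integers one less than a power of two, and let $K=\lceil\ln M\rceil$. For $1\le j\le K$, let $a_j$ be the $(j-\frac12)/K$ quantile of $\nu$, and let $\ell_j=\lceil M^{a_j-1}/K\rceil$. Start with a path $v_1,\dots,v_K$, and set $o=v_1$. Join each $v_j$, by a path of $\ell_j$ edges, to the root $z_j$ of its own complete binary tree on $M$ vertices. This gives a tree of maximum degree three. For every missing unit of degree, take a new copy of the complete graph on four vertices, subdivide one of its edges, and attach the subdividing vertex by a bridge. The result is planar and cubic.

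Let $B_j$ consist of the $j$th binary tree and the copies attached to it. Each $B_j$ has $6M+5$ cells, and there are $O(M)$ other cells. Thus, $f=(6+o(1))KM$. With probability $1-o(1)$, $Z_0$ lies in some $B_j$, and $j$ is then uniform.

For the uniform walk on a graph with edge set $E$, the mean commute time between two vertices is $2|E|$ times their effective resistance \cite[Chapter~10]{levinperes}. Here, $2|E|=3f$, and the resistance between $z_j$ and $v_j$ is $\ell_j$. In steady state, passages from $z_j$ to $v_j$ are therefore completed at rate $1/(3f\ell_j)$. Reaching $o$ from $B_j$ requires such a passage, so
\begin{align}
\PP[T\le t\mid Z_0\in B_j]\le\frac{f}{|B_j|}\cdot\frac t{3f\ell_j}\le\frac t{M\ell_j}.
\end{align}
Resistance is at most graph distance, so also
\begin{align}
\EE[T\mid Z_0\in B_j]\le3f(\ell_j+\log_2M+K).
\end{align}
Hence, given $Z_0\in B_j$, the time $T$ lies between $M^{a_j}/K^2$ and $O(K^3M^{a_j})$ with probability at least $1-2/K$. Thus, $\ln(1+T)/\ln f$ converges in distribution to $\nu$. By \eqref{eq:transfer}, $\PP[X<f^a]\to\nu([1,a])$ at every continuity point $a>1$. For $a<1$, \eqref{eq:Dlow} and \eqref{eq:Ux} give $\PP[X<f^a]\le3\lceil f^a\rceil/L\to0$. This completes the proof.
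\end{Proof}

Example~1 shows that the square root in Theorem~\ref{thm:main} cannot be replaced by a higher power. In Example~2 with $r=1$ and $k_1=p$ fixed, we have $\mu=\Omega(f^2)$, while $\PP[X<f^{3/2}]\to1/p$. Thus, the term $1/p$ in \eqref{eq:mainp} is attained, and the factor $w$ in \eqref{eq:mainw} cannot be dropped. Example~2 also realizes every finite set of plateau heights in $(0,1)$ that Theorem~\ref{thm:plateau} allows. Example~3 shows that regularity of the graph cannot replace symmetry in either theorem.

\begin{corollary}
Let all five rates equal $1$, and let $f\to\infty$ with $\ln n=O(f)$. Every sequence of symmetric mobility patterns on $f$ cells has a scaling law if and only if the least prime factor of $f$ tends to infinity.
\end{corollary}

\begin{Proof}
Since $\mu\ge f$, sufficiency follows from Theorem~\ref{thm:main}. If the least prime factor does not tend to infinity, then it equals a fixed prime $p$ along a subsequence. On that subsequence, Example~2 with $r=1$ and $k_1=p$ has a plateau of height $1/p$.
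\end{Proof}

\section{Remarks}

\begin{remark}
The mobility enters $\mu$ only through $H$, which for symmetric mobility is Kemeny's constant of $P$. It equals $(f-1)^2/f$ for fully-connected mobility, $(f-1)/2$ for the one-way ring and $(f^2-1)/6$ for the two-way ring. It is $\Theta(f\log f)$ for the two-dimensional square torus \cite[Chapter~10]{levinperes}. Thus, under the conditions of Theorem~\ref{thm:main}, the dual bottleneck of \cite{source} persists. Its crossover moves from $\lambda_m=\Theta(\lambda_d)$ to $\lambda_m=\Theta(\lambda_dH/f)$.
\end{remark}

\begin{remark}
Take fully-connected mobility and constant $\lambda_e,\lambda_s,\lambda$. If $\lambda_d=O(f)$, then $\mu=\Theta(1+f/\lambda_m+f/\lambda_d+\log(n/f))$, in agreement with \cite{source}. For faster dissemination, the gossip term can be smaller. For $f=\sqrt n$, $\lambda_m=n$ and $\lambda_d=n/\ln n$, Theorem~\ref{thm:main} gives $\Theta_p(\ln\ln n)$, whereas the summary in \cite{source} lists $\Theta_p(\ln n)$. The reason is that gossip spreads from many directly served nodes at once.
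\end{remark}

\begin{remark}
The order of the variance of the inter-service time $\tau$ of a cell does not decide whether a scaling law exists. The stationary wait for a service has mean $\EE[\tau^2]/(2\EE[\tau])=H/\lambda_m+f/\lambda_d$, so
\begin{align}
\mathrm{Var}[\tau]=\frac{f^2}{\lambda_d^2}+\frac{2fH}{\lambda_d\lambda_m}.
\end{align}
The two-way ring and Example~2 with $r=1$ both have $H=\Theta(f^2)$. They therefore have the same $\EE[\tau]$ and the same order of $\mathrm{Var}[\tau]$. With unit rates, only the ring has a scaling law.
\end{remark}

\begin{remark}
Suppose that $r$ independent drones follow the same symmetric mobility with bounded $w$, where $r\to\infty$ and $r=o(f)$. The time since a cell was last visited has distribution function $1-(1-F(\lambda_mt))^r$. Define $t_r$ by $F(t_r)=1/r$; by \eqref{eq:trivial}, $t_r\to\infty$. Theorem~\ref{thm:growth}, applied on both sides of $t_r$, shows that this time is $\Theta_p(t_r/\lambda_m)$. By \eqref{eq:tailC}, $t_r=\Omega(H/r^2)$. Thus, $r$ such drones reduce the mobility delay by a factor of at most $O(r^2)$.
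\end{remark}

\end{document}
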